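# The Price of an Unknown Kernel in Seminorm Fixed-Point Problems: From Hölder Stability to Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) finds a fixed point of a seminorm contraction with mean-square error $\tilde{\mathcal O}(1/n)$, provided that every sampled operator is Lipschitz in the same seminorm. We determine what can be achieved when the noise obeys only the usual linear growth bound in the Euclidean norm and the kernel of the seminorm is unknown. Let $\gamma$ be the contraction factor and $L\ge1$ the Euclidean Lipschitz constant of the mean operator.

In the deterministic setting, we find the sharp modulus of continuity of the solution set. In the Markovian setting, we show that its square is the dimension-free minimax risk, up to absolute constants and uniformly in $\gamma$, $L$, the noise level, the mixing time and the sample size. The risk is of order $\log^2 n/n$ for $L=1$ and $n^{-\log(1/\gamma)/\log(L/\gamma)}$ for $L>1$. The lower bound applies to every estimator, even for affine operators and a single known linear functional of the solution. An early-stopped fixed-point iteration attains it for nonlinear operators. For $L>1$, we also prove that SA is polynomially suboptimal under every deterministic stepsize sequence in $[0,1]$, and that adaptation to $\gamma$ is impossible.

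## 1 Introduction

Many iterative methods need to locate a fixed point only modulo a subspace. Relative value functions in average reward reinforcement learning (RL) are one example, and the stable part of an unstable linear system is another. Such problems can be written as $p(\bar F(x)-x)=0$, where $\bar F$ is a contraction in a seminorm $p$ with kernel $E$.

Chen et al. (2025) developed a general theory for these equations. Given sampled operators $F(\cdot,Y_k)$ driven by a Markov chain, they showed that the SA algorithm
$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k\big)\tag{1}$$
satisfies $\mathbb E[p(x_n-x^*)^2]=\mathcal O(\log n/n)$ for suitable stepsizes. The algorithm does not use $E$, and its iterates may diverge along $E$. When $p$ is the Euclidean distance to $E$, the bound does not depend on the dimension.

Their theory assumes more than contraction of the mean. Each sample $F(\cdot,y)$ must be Lipschitz in $p$. In the linear case, this means that every sampled matrix leaves $E$ invariant. An invariant subspace of a mean matrix need not be invariant under the samples, and an arbitrarily small perturbation can destroy this property. The classical noise condition only bounds the noise by a multiple of $1+\|x\|$ (Borkar and Meyn, 2000).

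If $E$ is known and the samples are Lipschitz in norm, projecting onto $E^\perp$ restores the assumption. However, the unstable subspace of an unknown matrix is itself unknown. This paper asks whether a better analysis, or a better algorithm, can remove the assumption in that case. We show that none can, and we compute the cost of removing it.

### 1.1 Main Contributions

For $0<\gamma<1\le L$, let
$$\theta=\frac{\log(1/\gamma)}{\log(L/\gamma)}.$$

- **A Sharp Perturbation Theorem.** The fixed point of a norm contraction is a Lipschitz function of the operator. For seminorm contractions whose kernels may move, a perturbation of size $\delta$ can separate the solution sets by order $\delta\log(1/\delta)$ if $L=1$, and by order $\delta^\theta$ if $L>1$. Theorem 2.1 gives the worst case up to absolute constants.

- **The Minimax Risk.** Theorem 3.1 determines the minimax risk up to absolute constants in all five problem parameters. For $L>1$, accuracy $\epsilon$ requires $\Theta(\epsilon^{-2/\theta})$ samples. For example, $\gamma=1/2$ and $L=2$ give $\Theta(\epsilon^{-4})$. In a fixed dimension $d$, any guarantee of the form $C/n$ must have $C=\Omega(L^d)$ if $L>1$, and $C=\Omega(d^2)$ if $L=1$.

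- **Consequences for Algorithms.** Let $L>1$. The last iterate of (1) cannot beat the exponent $(1-\gamma)/(L-\gamma)$, which is smaller than $\theta$ (Theorem 3.2). An estimator that is rate-optimal for one contraction factor is no faster for any smaller factor, including zero (Theorem 3.3). The rate $n^{-\theta}$ also arises in off-policy evaluation with linear features (Theorem 4.1).

### 1.2 Related Literature

**Seminorm-Contractive SA.** The closest work is Chen et al. (2025), whose framework is surveyed by Chen and Maguluri (2026). Chen et al. (2026) construct an instance-dependent seminorm for average reward Q-learning, whose kernel is the known line of constant vectors. These works prove upper bounds at the parametric rate.

**Lower Bounds for Stochastic Fixed Points.** Mou et al. (2022) study optimal estimation for norm contractions. For nonexpansive maps, Bravo and Contreras (2024) prove an $\Omega(\epsilon^{-3})$ bound for a class of linear-span algorithms. Sarkar and Aggarwal (2026) obtain the optimal complexity $\tilde\Theta(\epsilon^{-2})$ for finite-state chains, given a bound on the distance to a fixed point. Tamizholi et al. (2026) give an example in which noise growing along a line of fixed points makes the mean-square residual of SA diverge for slowly decaying stepsizes. That mechanism is related to ours, but their conclusion concerns one algorithm. We know of no earlier lower bound that excludes the parametric rate for all estimators under seminorm contraction.

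**Perturbation Theory.** The balance between growth and decay that produces $\theta$ is classical. It appears in the spectral perturbation theorem of Keller and Liverani (1999) and in the Hölder continuity of invariant distributions (Brin, 2001). Our deterministic upper bound uses the same idea. Our lower bound describes invariant subspaces through a Sylvester equation, as in Stewart (1973). The new element is a pair of exact seminorm contractions that attains the upper bound for all parameter values.

**Statistical Tools.** Chains that amplify or attenuate a signal underlie the exponential lower bounds of Wang et al. (2021) for offline RL and of Tsiamis and Pappas (2021) for system identification. The passage from a modulus of continuity to a minimax bound is Le Cam's two-point method (Donoho and Liu, 1991; Tsybakov, 2009). Theorem 3.3 is a constrained risk bound in the spirit of Brown and Low (1996). Geometrically growing batches are standard (Friedlander and Schmidt, 2012).

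## 2 Stability of Seminorm Fixed Points

### 2.1 Seminorm-Contractive Operators

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. For a subspace $E\subseteq\mathbb R^d$, let $p_E(x)=\min_{y\in E}\|x-y\|$.

**Definition 2.1.** For $\gamma\in[0,1)$ and $L\ge1$, let $\mathcal C(\gamma,L)$ be the set of pairs $(T,E)$, in any finite dimension, such that for all $x,x'$,
$$p_E(T(x)-T(x'))\le\gamma\,p_E(x-x'),\qquad \|T(x)-T(x')\|\le L\|x-x'\|,\qquad \|T(0)\|\le1.$$

The last condition fixes the scale. We exclude $L<1$ because $T$ is then a norm contraction, and we take $\gamma>0$ unless stated otherwise.

By the seminorm fixed-point theorem (Chen et al., 2025, Section 2.2), the solutions of $p_E(T(x)-x)=0$ form a nonempty affine subspace $x^*+E$. Since $p_E(x^*)=p_E(T(x^*))\le\gamma p_E(x^*)+1$, we have $p_E(x^*)\le1/(1-\gamma)$.

Let $G_K=\sum_{j=0}^{K-1}L^j$, with $G_0=0$. Our results are expressed through the function
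$$\Phi(\delta)=\frac1{1-\gamma}\min_{K\ge1}\Big\{\gamma^K+\delta\,(1+G_{K-1})\Big\}.\tag{2}$$
The next lemma evaluates it. See Appendix A.1 for the proof.

**Lemma 2.1.** Let $0<\delta\le1-\gamma$.

1. If $L>1$, then $\Phi(\delta)\asymp\delta^\theta$, with constants depending only on $\gamma$ and $L$.
2. If $L=1$ and $\gamma\ge1/2$, then $\Phi(\delta)\asymp\frac{\delta}{(1-\gamma)^2}\log\frac{e(1-\gamma)}{\delta}$, with absolute constants.

### 2.2 A Sharp Perturbation Theorem

For a matrix $A$, let $E_{A,\ge1}$ be its invariant subspace associated with the eigenvalues of modulus at least one. This is the smallest kernel of a seminorm in which $A$ is stable (Chen et al., 2025, Section 3.1).

**Theorem 2.1.** Let $0<\delta\le1-\gamma$.

1. Suppose that $(T_\pm,E_\pm)\in\mathcal C(\gamma,L)$ and $\|T_+(x)-T_-(x)\|\le\delta(1+\|x\|)$ for all $x$. Then the distance between the solution sets $x_\pm^*+E_\pm$ is at most $2\Phi(\delta)$.
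2. There are pairs $(T_\pm,E_\pm)\in\mathcal C(\gamma,L)$, with $T_\pm$ affine and
$$\|T_+(x)-T_-(x)\|\le\tfrac{\delta}{2}(1+\|x\|)\quad\text{for all }x,\tag{3}$$
and a unit vector $v$ orthogonal to both kernels, such that $\langle v,x^*_\pm\rangle=\pm t$ with $t\ge\Phi(\delta)/768$.
3. If $L>1$, the pairs in Part (2) can be chosen with $E_\pm=E_{A_\pm,\ge1}$, where $A_\pm$ is the linear part of $T_\pm$.

In Part (2), the solution sets lie in parallel hyperplanes at distance $2t$, so Part (1) is sharp. Part (3) shows that the effect persists when the operator determines its own kernel.

The main step is the following construction.

**Proposition 2.1.** Let $0<\delta\le1-\gamma$, $K\ge1$, $m=\lceil1/(1-\gamma)\rceil$ and $d\ge2m+2K$. There are pairs $(T_\pm,E_\pm)\in\mathcal C(\gamma,L)$ on $\mathbb R^d$, with $T_\pm(x)=A_\pm x+b$ and $\|A_+-A_-\|<\delta/2$, and a unit vector $v$ orthogonal to both kernels, such that
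$$\langle v,x_\pm^*\rangle=\pm t,\qquad t\ge\frac{\min\{\delta G_K,\gamma^K\}}{256(1-\gamma)}.$$

The construction has a contracting block and an amplifying chain of length $K$. A weak rank-one term couples them, and the two operators differ only in its sign. The chain magnifies the coupling by order $G_K$, and the contracting block magnifies it by order $1/(1-\gamma)$.

The difficulty is to keep the contraction factor equal to $\gamma$. We tilt the two kernels in opposite directions by the solution of a Sylvester equation. We then rescale the contracting block so that both induced maps on the quotient are exactly $\gamma$ times an isometry. The proofs of Proposition 2.1 and Theorem 2.1 are in Appendices A.2 and A.3.

### 2.3 The Size of Accurate Solutions

For $L>1$, fixed-point iteration from the origin reaches accuracy $\mathcal O(\gamma^K)$ at a point of norm $\mathcal O(L^K)$. A method that does not know the kernel cannot avoid this growth, even if it knows the operator exactly.

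**Proposition 2.2.** For $L\ge1$ and $K\ge2$, there are an operator $T(x)=Ax+b$, subspaces $E_1,E_2$ with $(T,E_i)\in\mathcal C(\gamma,L)$, and a unit vector $w\perp b$ with the following property. Every $x$ at distance less than $\frac12\sqrt{1-\gamma^2}\,\gamma^{K-1}$ from both solution sets satisfies $\langle w,x\rangle>L^{K-1}/2$.

See Appendix A.4 for the proof.

## 3 Markovian Estimation under an Unknown Kernel

### 3.1 Problem Setting

Let $\{Y_k\}$ be a Markov chain on $\mathcal Y$ with stationary distribution $\mu$ and any initial distribution. Given $F:\mathbb R^d\times\mathcal Y\to\mathbb R^d$, write $\bar F(x)=\mathbb E_{Y\sim\mu}[F(x,Y)]$. Fix $\sigma,\tau\ge1$.

**Assumption 3.1.** The pair $(\bar F,E)$ belongs to $\mathcal C(\gamma,L)$.

**Assumption 3.2.** The noise satisfies the following two bounds.

1. $\|F(x,y)-\bar F(x)\|\le\sigma(1+\|x\|)$ for all $x$ and $y$.
2. $1+\sum_{k\ge1}\sup_y d_{\rm TV}\big(\mathbb P(Y_k\in\cdot\mid Y_0=y),\mu\big)\le\tau$.

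Independent samples correspond to $\tau=1$. Let $\mathcal P(\gamma)$ be the class of instances, in all finite dimensions, that satisfy both assumptions for the given $L,\sigma,\tau$.

An *estimator* is any measurable, possibly randomized, function of the operators $F(\cdot,Y_0),\dots,F(\cdot,Y_{n-1})$. It observes these operators in full and knows $d,\gamma,L,\sigma,\tau$. It is not given $E$ or $\mu$. Define
$$\mathcal R_n=\inf_{\hat x}\ \sup_{\mathcal P(\gamma)}\ \mathbb E\big[p_E(\hat x-x^*)^2\big],\qquad \delta=\sigma\sqrt{\tau/n}.$$

**Condition 3.1.** The sample size satisfies $\delta\le1-\gamma$.

This covers the whole nontrivial range. At $\delta=1-\gamma$, Bernoulli's inequality gives $\Phi(\delta)\ge1/(1-\gamma)$, an accuracy that the estimator $\hat x=0$ already achieves.

### 3.2 Minimax Analysis

**Algorithm 1 (Early-Stopped Fixed-Point Iteration).**

1. Given $K$, set $x_0=0$ and $n_k=\big\lfloor\frac n2\big(\frac1K+(1-\gamma)\gamma^{K-1-k}\big)\big\rfloor$ for $0\le k<K$.
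2. For $k=0,\dots,K-1$, let $x_{k+1}$ be the average of $F(x_k,Y_i)$ over the next $n_k$ samples.
3. Output $x_K$.

The algorithm uses at most $n$ samples and evaluates each at a single point. The proof of our main theorem is given in Section 3.5.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, under Condition 3.1,
$$c\,\Phi(\delta)^2\le\mathcal R_n\le C\,\Phi(\delta)^2.$$
Algorithm 1 attains the upper bound when $K$ is a minimizer in (2). For the lower bound, there are two affine instances, driven by two-state chains, and a known unit vector $v$ orthogonal to both kernels, such that every estimator satisfies
$$\mathbb P\big(|\langle v,\hat x-x^*\rangle|\ge\Phi(\delta)/768\big)\ge1/8$$
on one of them. We also have the following explicit bounds.

1. If $L>1$, then $\mathcal R_n\asymp(\sigma^2\tau/n)^\theta$, with constants depending only on $\gamma$ and $L$.
2. If $L=1$ and $\gamma\ge1/2$, then, with absolute constants,
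$$\mathcal R_n\asymp\frac{\sigma^2\tau}{(1-\gamma)^4\,n}\,\log^2\!\Big(\frac{e(1-\gamma)^2n}{\sigma^2\tau}\Big).$$
3. Fix $d$ such that $K_d:=\lfloor d/2\rfloor-\lceil1/(1-\gamma)\rceil\ge1$. For all large $n$, the minimax risk over instances of dimension $d$ is at least $c\,\sigma^2\tau G_{K_d}^2/((1-\gamma)^2n)$.

Thus the dimension-free $\mathcal O(\log n/n)$ bound cannot be extended to Assumption 3.2, even for nonexpansive mean operators. For fixed $\gamma$ and $L$, dimension $\mathcal O(\log n)$ suffices for the lower bound. The proof of the lower bound also allows any $\sigma>0$ when $n\ge\tau$. For $L>1$, an arbitrarily small fixed noise level therefore changes the exponent.

The theorem also limits linear SA without the Hurwitz assumption. In the hard instances, let $\bar A=A_\pm-I$ and let $P$ be the orthogonal projection onto $E_\pm^\perp$. Then $P\bar A=P\bar AP$ and
$$\bar A^\top P+P\bar A\preceq-2(1-\gamma)P.$$
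The seminorm Lyapunov equation of Chen et al. (2025, Section 4.3) therefore holds. The samples are bounded and mix geometrically. The hypothesis that fails is the invariance of $E$ under each sample.

### 3.3 Stochastic Approximation Is Suboptimal

Algorithm 1 takes a few full steps, whereas SA takes many small ones. Small steps produce more growth along the kernel for the same contraction in the seminorm, and this costs a power of $n$.

**Theorem 3.2.** Let $L>1$ and $\theta_0=(1-\gamma)/(L-\gamma)$. There are a two-dimensional affine instance in $\mathcal P(\gamma)$ with independent samples and a constant $c=c(\gamma,L)>0$ such that the following holds. For every $n\ge1$ and all deterministic stepsizes $\alpha_0,\dots,\alpha_{n-1}\in[0,1]$, the iteration (1) started from $x_0=0$ satisfies
$$\mathbb E[p_E(x_n-x^*)^2]\ge c\,n^{-\theta_0}.$$

The proof is in Appendix B.2. We have $\theta_0<\theta$ because $\log L<L-1$ and $\log(1/\gamma)>1-\gamma$. For $\gamma=1/2$ and $L=2$, the minimax risk is of order $n^{-1/2}$, while SA cannot beat $n^{-1/3}$.

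### 3.4 Adaptation Is Impossible

Algorithm 1 uses $\gamma$ to decide when to stop. The next theorem shows that this knowledge is necessary.

**Theorem 3.3.** Let $L>1$ and assume Condition 3.1. There are constants $c,\epsilon_0>0$, depending only on $\gamma$ and $L$, such that the following holds for $\epsilon\le\epsilon_0$. If an estimator has mean-square error at most $\epsilon^2$ throughout $\mathcal P(\gamma)$, then its worst-case mean-square error on $\mathcal P(0)$ is at least
$$c\,\delta^2\epsilon^{-2(1-\theta)/\theta}.$$

The proof is in Appendix B.3. On $\mathcal P(0)$, the average of the values $F(0,Y_i)$ has mean-square error $\mathcal O(\delta^2)$. Yet an estimator that is rate-optimal on $\mathcal P(\gamma)$ has $\epsilon\asymp\delta^\theta$, so its worst-case error remains of order $\delta^{2\theta}$ even on $\mathcal P(0)$.

### 3.5 Proof of Theorem 3.1

The upper bound follows from the next proposition, proved in Appendix B.1.

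**Proposition 3.1.** Assume Condition 3.1 and $1\le K\le1/\delta$. On $\mathcal P(\gamma)$, Algorithm 1 satisfies
$$\mathbb E[p_E(x_K-x^*)^2]^{1/2}\le\frac{\gamma^K+12e^{16}\delta(1+G_{K-1})}{1-\gamma}.$$

For the lower bound, we hide the difference between two operators in the noise.

**Lemma 3.1.** Let $n\ge\tau$, and let $T_\pm$ satisfy (3). There are one function $F$ and two chains on $\{-1,1\}$ that satisfy Assumption 3.2 and have mean operators $T_\pm$. The laws $\mathbb P_\pm$ of their first $n$ states have a common part $\mathbb P_+\wedge\mathbb P_-$ of mass at least $1/4$.

*Proof.* Let $h=\frac12\sqrt{\tau/n}$, and let $\mu_\pm$ be the law on $\{-1,1\}$ with mean $\pm h$. Set
$$F(x,y)=\frac{T_+(x)+T_-(x)}2+y\,\frac{T_+(x)-T_-(x)}{2h}.$$
Its mean under $\mu_\pm$ is $T_\pm$. Since $|y\mp h|\le2$ and $\delta/(2h)=\sigma$, Assumption 3.2 (1) holds.

Start the chain from $\mu_\pm$. At each step, redraw its state from $\mu_\pm$ with probability $1/\tau$, and otherwise keep it. The distance to stationarity after $k$ steps is at most $(1-1/\tau)^k$, which gives Assumption 3.2 (2).

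The redraw times have the same law in both models. Given these times, the data are determined by $q$ independent draws, where $\mathbb E[q]\le1+n/\tau\le2n/\tau$. The Hellinger affinity of the two product laws is $(1-h^2)^{q/2}$. The common mass of two laws is at least half their squared affinity (Tsybakov, 2009, Lemma 2.3). Hence the common mass is at least
$$\tfrac12\mathbb E[(1-h^2)^q]\ge\tfrac12(1-h^2\mathbb E[q])\ge\tfrac14.\qquad\square$$

*Proof of Theorem 3.1.* Let $K$ be a minimizer in (2). Comparison with $K=1$ gives $\delta K\le\delta(1+G_{K-1})\le\gamma+\delta\le1$. Proposition 3.1 now gives the upper bound.

For the lower bound, apply Lemma 3.1 to the operators in Theorem 2.1 (2). Every estimator satisfies
$$\mathbb P_+(\langle v,\hat x\rangle\le0)+\mathbb P_-(\langle v,\hat x\rangle>0)\ge1/4.$$
On one of the instances, it follows that $|\langle v,\hat x-x^*\rangle|\ge t$ with probability at least $1/8$. Since $v\perp E_\pm$, we have $p_{E_\pm}(x)\ge|\langle v,x\rangle|$. Thus $\mathcal R_n\ge t^2/8$.

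Parts (1) and (2) follow from Lemma 2.1. For Part (3), repeat the argument with Proposition 2.1 and $K=K_d$, taking $n$ so large that $\delta G_K\le\gamma^K$. $\square$

## 4 An Application in Off-Policy Reinforcement Learning

Consider a Markov reward process with discount factor $\gamma$, rewards $r(s)\in[-1,1]$, value function $V$ and features $\phi(s)\in\mathbb R^d$. We observe $n$ independent transitions $(s,s')$. The state $s$ is drawn from a distribution $\nu$ with $\mathbb E_\nu[\phi\phi^\top]=I/d$. The projected Bellman operator is
$$T(x)=d\,\mathbb E\big[\phi(s)\big(r(s)+\gamma\,\phi(s')^\top x\big)\big].$$

The goal is to estimate $V(s_0)$ at a given state $s_0$. Linear realizability and feature coverage alone do not allow this (Amortila et al., 2020). Seminorm contraction gives the following sufficient condition.

**Assumption 4.1.** There is a subspace $E$ such that $(T,E)\in\mathcal C(\gamma,L)$ and $|\phi(s)^\top x-V(s)|\le p_E(x-x^*)$ for all $x$ and all states $s$ reachable from $s_0$, including $s_0$.

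For bounded features, Assumption 3.2 holds with $\sigma=\mathcal O(d)$ and $\tau=1$. Algorithm 1 is then a form of fitted value iteration. For $L>1$, it estimates $V(s_0)$ with mean-square error $\mathcal O((d^2/n)^\theta)$. This exponent is optimal.

**Theorem 4.1.** Fix $\gamma\in(0,1)$ and $L>1$. For all large $n$, there are two finite Markov reward processes that satisfy Assumption 4.1 and differ only in their transition probabilities, with $d=\mathcal O(\log n)$ and $\|\phi(s)\|\le(L+1)/\gamma$. Every estimator of $V(s_0)$ has mean-square error at least $c(\gamma,L)\,n^{-\theta}$ on one of them.

See Appendix C for the proof.

## 5 Conclusion

Seminorm contraction of the mean operator does not by itself permit estimation at the parametric rate. When the kernel is unknown and the samples need not preserve it, the dimension-free minimax risk is $\Phi(\sigma\sqrt{\tau/n})^2$, up to absolute constants. This obstruction does not arise when the kernel is known, as it is for the span seminorm. Our matching statistical upper bound is for Euclidean seminorms, and in a fixed dimension we prove only a lower bound on the constant in front of $1/n$.

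## References

Amortila, P., Jiang, N., and Xie, T. (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075.

Borkar, V. S. and Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 38(2).

Bravo, M. and Contreras, J. P. (2024). Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. arXiv:2403.12338.

Brin, M. (2001). Hölder continuity of invariant distributions. In *Smooth Ergodic Theory and Its Applications*, Proc. Sympos. Pure Math. 69.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24(6).

Chen, Z., Chen, Z., Si, N., and Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

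Chen, Z. and Maguluri, S. T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309.

Chen, Z., Zhang, S., Zhang, Z., Haque, S. U., and Maguluri, S. T. (2025). A non-asymptotic theory of seminorm Lyapunov stability: From deterministic to stochastic iterative algorithms. arXiv:2502.14208.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19(2).

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 34(3).

Keller, G. and Liverani, C. (1999). Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa*, 28(1).

Mou, W., Khamaru, K., Wainwright, M. J., Bartlett, P. L., and Jordan, M. I. (2022). Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.

Sarkar, D. and Aggarwal, V. (2026). Optimal accuracy dependence for Markovian fixed-point computation in Banach spaces. arXiv:2612.15538.

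Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 15(4).

Tamizholi, R., Chandak, S., and Singh, R. (2026). Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846.

Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. arXiv:2104.01120.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? In *ICLR*.

# Appendices

## A Supplementary Results for Section 2

### A.1 Proof of Lemma 2.1

(1) We have $1+G_{K-1}\asymp L^K$ and $\gamma^{1-\theta}L^\theta=1$. Therefore
$$\gamma^K+\delta L^K\ge(\gamma^K)^{1-\theta}(\delta L^K)^\theta=\delta^\theta.$$
For $K=\lceil\log(1/\delta)/\log(L/\gamma)\rceil$, the left-hand side is at most $(1+L)\delta^\theta$.

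(2) Let $g=1-\gamma$, $u=\delta/g\le1$ and $\ell=\log(e/u)\ge1$. Then $e^{-2g}\le\gamma\le e^{-g}$ and $g\Phi(\delta)=\min_K\{\gamma^K+ugK\}$. The choice $K=\lceil\ell/g\rceil$ gives at most $3u\ell$. Conversely, if $gK\ge\ell/4$, then $ugK\ge u\ell/4$. Otherwise $\gamma^K\ge\sqrt{u/e}\ge u\ell/2$. $\square$

### A.2 Proof of Proposition 2.1

Set
$$\eta=\tfrac18\min\{\delta,\gamma^K/G_K\},\qquad\kappa=L-2\eta,\qquad Z=\sum_{j=0}^{K-1}L^j\gamma^{-j-1}.$$
Since $\delta\le L-\gamma$ and $K\le G_K$, we have
$$\eta\le\frac{L-\gamma}8,\qquad \eta Z\le\eta G_K\gamma^{-K}\le\frac18,\qquad \Big(\frac\kappa L\Big)^K\ge1-2\eta K\ge\frac34.\tag{4}$$

**Step 1: The two blocks.** Let $M=d-K\ge2m+K$. Index the standard basis $\{e_i\}$ of $\mathbb R^M$ modulo $M$. Let $We_i=e_{i+1}$ and $R=\gamma W$.

Let $f_0,\dots,f_{K-1}$ be the standard basis of $\mathbb R^K$. Let $Sf_i=f_{i+1}$ for $i<K-1$, let $Sf_{K-1}=0$, and put $N=\kappa S$.

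With $\Sigma=\sum_{i<K}L^{-2i}$, define the unit vectors
$$\chi=\frac1{\sqrt m}\sum_{i=0}^{m-1}e_i,\quad\zeta=\frac1{\sqrt m}\sum_{i=0}^{m-1}e_{-i},\quad\psi=\frac1{\sqrt\Sigma}\sum_{i=0}^{K-1}L^{-i}f_i,\quad\beta=\frac1{\sqrt\Sigma}\sum_{i=0}^{K-1}L^{-i}f_{K-1-i}.$$
Because $L\ge1$, we have $\frac12\sum_{i<2K}L^{-i}\le\Sigma\le\sum_{i<K}L^{-i}$. Hence
$$G_K/2\le L^{K-1}\Sigma\le G_K.\tag{5}$$

**Step 2: The Sylvester equation.** Define
$$\Delta=\eta\,\psi\chi^\top,\qquad X=\sum_{j=0}^{K-1}N^j\Delta R^{-j-1}.$$
Then
$$XR=NX+\Delta,\qquad X\zeta=0,\qquad\|X\|\le\eta Z\le1/8.\tag{6}$$
The first identity follows from $N^K=0$. For the second, $R^{-j-1}\zeta$ is supported on indices in $[-m-K+1,-1]$. These are disjoint from the support of $\chi$ modulo $M$.

We also need a bound on the last row of $X$. Since $0\le f_{K-1}^\top N^j\psi\le L^{K-1}L^{-2(K-1-j)}/\sqrt\Sigma$, we get $\|X^\top f_{K-1}\|\le\eta\gamma^{-K}L^{K-1}\sqrt\Sigma$. Using (4), (5) and the identity $(L/\gamma)^K=1+(L-\gamma)Z$, we obtain
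$$\|X^\top f_{K-1}\|^2\le\big(\eta\gamma^{-K}G_K\big)\frac\eta L\Big(\frac L\gamma\Big)^K\le\frac{\eta+(L-\gamma)\eta Z}{8L}\le\frac{L-\gamma}{32L}.\tag{7}$$

**Step 3: Rescaling the contracting block.** Let $D=(I-X^\top X)^{1/2}$. By (6), $\|D^{-1}\|\le8/7$ and $D\zeta=\zeta$. We claim that
$$\|DRD^{-1}\|\le\kappa.\tag{8}$$
For a unit vector $u$, the relations (4), (6) and (7) give
$$\begin{aligned}\|XRu\|^2&\ge\|NXu\|^2-2\eta\|NXu\|\\&\ge\kappa^2\|Xu\|^2-L^2\langle f_{K-1},Xu\rangle^2-\eta L/4\\&\ge\kappa^2\|Xu\|^2-L(L-\gamma)/16.\end{aligned}$$
Also, $\kappa^2-\gamma^2\ge\kappa(\kappa-\gamma)\ge\frac9{16}L(L-\gamma)$ by (4). Therefore
$$\|DRu\|^2=\gamma^2-\|XRu\|^2\le\kappa^2(1-\|Xu\|^2)=\kappa^2\|Du\|^2,$$
which proves (8).

**Step 4: The operators and their kernels.** Define
$$B_\pm=\begin{pmatrix}DRD^{-1}&0\\\pm\Delta D^{-1}&N\end{pmatrix},\qquad J_\pm=\begin{pmatrix}D\\\pm X\end{pmatrix},\qquad b=\begin{pmatrix}0\\\beta\end{pmatrix},\qquad v=\begin{pmatrix}\zeta\\0\end{pmatrix}.$$
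Then $J_\pm^\top J_\pm=I$, $B_\pm J_\pm=J_\pm R$ and $v=J_\pm\zeta$. Moreover,
$$\|B_\pm\|\le\kappa+\tfrac87\eta<L,\qquad\|B_+-B_-\|\le\tfrac{16}7\eta<\delta/2.\tag{9}$$
Let $A_\pm=B_\pm^\top$ and $E_\pm=\ker J_\pm^\top$. Then $v\perp E_\pm$ and $p_{E_\pm}(x)=\|J_\pm^\top x\|$. Since $J_\pm^\top A_\pm=R^\top J_\pm^\top$, we have $p_{E_\pm}(A_\pm x)=\gamma\,p_{E_\pm}(x)$. Both pairs thus belong to $\mathcal C(\gamma,L)$.

**Step 5: Separation.** The fixed-point equation reads $J_\pm^\top x_\pm^*=(I-R^\top)^{-1}J_\pm^\top b$. With $y=(I-R)^{-1}\zeta$, this gives $\langle v,x^*_\pm\rangle=\pm\beta^\top Xy$. By (6),
$$(I-N)Xy=X(I-R)y+\Delta y=\Delta y.$$
Consequently, $\langle v,x^*_\pm\rangle=\pm t$, where
$$t=\eta\,\big[\beta^\top(I-N)^{-1}\psi\big]\,\big[\chi^\top(I-R)^{-1}\zeta\big].$$
For the first bracket, (4) and (5) yield
$$\beta^\top(I-N)^{-1}\psi\ge\frac{3L^{K-1}}{4\Sigma}\sum_{i+i'\le K-1}L^{-2(i+i')}\ge\frac38L^{K-1}\Sigma\ge\frac3{16}G_K.$$
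Here the triangular sum is at least $\Sigma^2/2$, by the reflection $(i,i')\mapsto(K-1-i,K-1-i')$.

For the second bracket, all terms of the Neumann series are nonnegative. Since $\gamma^m\le1/e$ and $m\le2/(1-\gamma)$,
$$\chi^\top(I-R)^{-1}\zeta\ge\frac1m\sum_{i,i'=0}^{m-1}\gamma^{i+i'}=\frac{(1-\gamma^m)^2}{m(1-\gamma)^2}\ge\frac1{6(1-\gamma)}.$$
Thus $t\ge\eta G_K/(32(1-\gamma))$, as claimed. $\square$

### A.3 Proof of Theorem 2.1

(1) Let $x_0=0$ and $x_{k+1}=T_+(x_k)$. Then $\|x_k\|\le G_k$ and $p_{E_+}(x_K-x_+^*)\le\gamma^K/(1-\gamma)$. In the other seminorm,
$$p_{E_-}(x_{k+1}-x_-^*)\le\gamma\,p_{E_-}(x_k-x_-^*)+\delta(1+G_k).$$
If $K$ is a minimizer in (2), then $x_K$ is within $\Phi(\delta)$ of both solution sets.

(2) If $\delta\ge\gamma$, then $\Phi(\delta)\le2\delta/(1-\gamma)$. The scalar maps $T_\pm(x)=\gamma x\pm\delta/4$, with $E_\pm=\{0\}$, then prove Parts (2) and (3).

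Otherwise, let $K\ge1$ be the smallest integer with $\delta G_K\ge\gamma^{K+1}$. Using the index $K+1$ in (2) gives $(1-\gamma)\Phi(\delta)\le3\delta G_K$. Using the index $K$ gives $(1-\gamma)\Phi(\delta)\le3\gamma^K$. Indeed, $\delta<\gamma$ handles $K=1$, and $\delta\le\delta G_{K-1}<\gamma^K$ handles $K\ge2$. Proposition 2.1 now gives $t\ge\Phi(\delta)/768$. Note that $K\le1+\log(1/\delta)/\log(1/\gamma)$.

(3) We modify the construction of Appendix A.2. Fix $L'\in(1,L)$ and an integer $K'\ge1$. Replace $N$ by $N\oplus L'S'$, where $S'$ is the shift on $K'$ new coordinates $f_K,\dots,f_{K+K'-1}$. Pad $X$, $\Delta$ and $\beta$ with zeros. The identities in Step 4 and the value of $t$ are unchanged. The strict bounds $\|B_\pm\|<L$ and $\|B_+-B_-\|<\delta/2$ hold uniformly in $K'$.

Let $\Pi_\pm=(\mp XD^{-1}\ \ I)$. By (6), $\Pi_\pm J_\pm=0$ and $\Pi_\pm B_\pm=N\Pi_\pm$. For $\rho>0$, define
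$$\Gamma=f_Kf_{K-1}^\top+f_0f_{K+K'-1}^\top,\qquad\tilde B_\pm=B_\pm+\rho\begin{pmatrix}0\\\Gamma\end{pmatrix}\Pi_\pm.$$
The added term has norm at most $2\rho$. Choose $\rho$, independently of $K'$, so small that both strict bounds persist. Since $\tilde B_\pm J_\pm=J_\pm R$, all conclusions of Proposition 2.1 hold for $A_\pm=\tilde B_\pm^\top$.

Now $E_\pm$ is the range of $\Pi_\pm^\top$, and $\Pi_\pm\tilde B_\pm=(N+\rho\Gamma)\Pi_\pm$. The eigenvalues of $A_\pm$ on $E_\pm$ are therefore those of the weighted cyclic shift $N+\rho\Gamma$. They all have modulus
$$\big(\rho^2\kappa^{K-1}(L')^{K'-1}\big)^{1/(K+K')},$$
which exceeds one for large $K'$. The remaining eigenvalues are those of $R$ and have modulus $\gamma$. Hence $E_\pm=E_{A_\pm,\ge1}$. $\square$

### A.4 Proof of Proposition 2.2

On $\mathbb R^K$, with the shift $S$ as above, let
$$R=\gamma S,\qquad N=LS,\qquad X=\sqrt{1-\gamma^2}\ \mathrm{diag}\big((\gamma/L)^{K-1-i}\big)_{i=0}^{K-1},\qquad D=(I-X^2)^{1/2}.$$
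Then $XR=NX$ and $\gamma I\preceq D\preceq I$, so $\|DRD^{-1}\|\le1$. Set $A=(DRD^{-1}\oplus N)^\top$, $b=(0,f_{K-1})$ and $w=(0,f_0)$.

Define $J_\pm$ as in Appendix A.2, and let $E_1=\ker J_+^\top$ and $E_2=\ker J_-^\top$. Since $A^\top J_\pm=J_\pm R$, both pairs belong to $\mathcal C(\gamma,L)$.

The point $x^\circ=(0,\sum_{j<K}L^jf_{K-1-j})$ satisfies $T(x^\circ)=x^\circ$ and $\langle w,x^\circ\rangle=L^{K-1}$. For $y=x-x^\circ$,
$$p_{E_1}(y)+p_{E_2}(y)\ge\|(J_+-J_-)^\top y\|\ge2\sqrt{1-\gamma^2}\,(\gamma/L)^{K-1}|\langle w,y\rangle|.$$
The hypothesis on $x$ thus gives $|\langle w,y\rangle|<L^{K-1}/2$. $\square$

## B Supplementary Results for Section 3

### B.1 Proof of Proposition 3.1

We have $n\ge\delta^{-2}\ge K^2$ and $n\ge2$, so $n\ge2K$. Hence
$$n_k\ge\frac n4\max\Big\{\frac1K,\ (1-\gamma)\gamma^{K-1-k}\Big\}.\tag{10}$$

**The error of one batch.** Let $\mathcal F_k$ be generated by the samples that precede batch $k$. Write $x_{k+1}=\bar F(x_k)+\xi_k$ and $\bar\xi_k=\mathbb E[\xi_k\mid\mathcal F_k]$.

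Given $\mathcal F_k$, the function $g(y)=F(x_k,y)-\bar F(x_k)$ has $\mu$-mean zero and norm at most $\bar g=\sigma(1+\|x_k\|)$. Let $d_j$ be the $j$-th term of the series in Assumption 3.2 (2). The conditional mean of $g(Y_{i+j})$ given $Y_i$ has norm at most $2\bar gd_j$. In particular, $\mathbb E[\langle g(Y_i),g(Y_{i+j})\rangle\mid\mathcal F_k]\le2\bar g^2d_j$. Summing over the batch gives
$$\|\bar\xi_k\|\le\frac{2\tau\bar g}{n_k}\le8\delta(1+\|x_k\|),\qquad\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\frac{4\tau\bar g^2}{n_k}=\frac{4\delta^2n}{n_k}(1+\|x_k\|)^2.\tag{11}$$
The first bound uses (10), $K\delta\le1$ and $\sigma\ge1$.

**Growth in norm.** Let $a_k=\mathbb E[\|x_k\|^2]^{1/2}$. The term $\xi_k-\bar\xi_k$ is conditionally centered. By (10), (11) and Minkowski's inequality,
$$a_{k+1}^2\le\big(La_k+1+8\delta(1+a_k)\big)^2+16\delta(1+a_k)^2\le(1+16\delta)^2(La_k+1)^2.$$
Thus $a_k\le(1+16\delta)^kG_k$. For $k<K$, it follows that $1+a_k\le H:=e^{16}(1+G_{K-1})$.

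**Decay in seminorm.** Let $r_k=\mathbb E[p_E(x_k-x^*)^2]^{1/2}$. Since $p_E^2$ is a quadratic form, the same decomposition gives
$$r_{k+1}^2\le(\gamma r_k+8\delta H)^2+4\delta^2H^2n/n_k.$$
Define $u_0=r_0$, $v_0=0$ and
$$u_{k+1}=\gamma u_k+8\delta H,\qquad v_{k+1}=\big(\gamma^2v_k^2+4\delta^2H^2n/n_k\big)^{1/2}.$$
Induction and the triangle inequality in $\mathbb R^2$ give $r_k\le u_k+v_k$. We have $u_K\le(\gamma^K+8\delta H)/(1-\gamma)$. By (10),
$$v_K^2\le\frac{16\delta^2H^2}{1-\gamma}\sum_{k<K}\gamma^{K-1-k}\le\frac{16\delta^2H^2}{(1-\gamma)^2}.$$
Adding the bounds on $u_K$ and $v_K$ proves the proposition. $\square$

### B.2 Proof of Theorem 3.2

In this proof, $c$ and $C$ depend only on $\gamma$ and $L$. Let the $Y_k$ be independent uniform signs, let $E=\{0\}\times\mathbb R$, and set
$$F((u,z),y)=\big(\gamma u+\tfrac12+y(1+z),\ Lz+\tfrac12\big).$$
This instance belongs to $\mathcal P(\gamma)$, and $u^*=1/(2(1-\gamma))$. Define
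$$\pi_k=\prod_{j<k}(1-(1-\gamma)\alpha_j),\qquad g_k=\prod_{j<k}(1+(L-1)\alpha_j),\qquad\rho_k=g_k/\pi_k.$$
The second coordinate is deterministic and equals $z_k=(g_k-1)/(2(L-1))$. Hence $1+z_k\ge cg_k$. By independence,
$$\mathbb E[(u_n-u^*)^2]=\pi_n^2\Big[(u^*)^2+\sum_{k<n}\frac{\alpha_k^2(1+z_k)^2}{\pi_{k+1}^2}\Big]\ge c\,\pi_n^2\,\Xi,\qquad\Xi:=1+\sum_{k<n}\alpha_k^2\rho_k^2.$$
Also, $1\le\rho_{k+1}/\rho_k\le1+C\alpha_k$. Summing the increments and applying the Cauchy–Schwarz inequality gives $\rho_n\le C\sqrt{n\Xi}$.

If $\rho_n^2\le\Xi$, then $\pi_n^2\Xi\ge g_n^2\ge1$ and the claim holds. Otherwise, let $j\ge1$ be the first index with $\rho_j^2>\Xi$. Then
$$\pi_j\ge\frac1{\rho_j}\ge\frac c{\sqrt\Xi},\qquad\sum_{k=j}^{n-1}\alpha_k^2\le1,\qquad\frac{\rho_n}{\rho_j}\le C\sqrt n.$$
The smooth function
$$\alpha\mapsto\log(1-(1-\gamma)\alpha)+\theta_0\log\frac{1+(L-1)\alpha}{1-(1-\gamma)\alpha}$$
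vanishes at zero together with its derivative. It is therefore at least $-C\alpha^2$ on $[0,1]$. Summing over $j\le k<n$ yields
$$\pi_n/\pi_j\ge e^{-C}(\rho_n/\rho_j)^{-\theta_0}\ge c\,n^{-\theta_0/2}.$$
Hence $\pi_n^2\Xi\ge c\,n^{-\theta_0}$. $\square$

### B.3 Proof of Theorem 3.3

Constants again depend only on $\gamma$ and $L$. Put $\epsilon_0=\gamma\sqrt{1-\gamma^2}/8$. Let $K\ge2$ be the largest integer with $\frac12\sqrt{1-\gamma^2}\,\gamma^{K-1}\ge4\epsilon$. Set
$$\eta=\delta\min\big\{1/(4L),\sqrt{L^2-1}\big\},\qquad\kappa=L/\sqrt{1+\eta^2}\ge1.$$
Theorem 3.1 forces $\epsilon\ge c\delta^\theta$. Thus $K\le C(1+\log(1/\delta))$ and $K\eta^2\le C$. It follows that
$$\kappa^K\ge cL^K\ge c'\epsilon^{-(1-\theta)/\theta}.\tag{12}$$

Take $A,b,w,E_1,E_2$ from Proposition 2.2, with $\kappa$ in place of $L$. Add one coordinate and define
$$T_\pm(x,z)=\big(Ax+b,\ \pm\eta\langle w,Ax\rangle\big),\qquad\ell_\pm(x,z)=z\mp\eta\langle w,x\rangle.$$
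These operators are $L$-Lipschitz and satisfy (3). Generate the data by Lemma 3.1. Let $(\hat x,\hat z)$ be the output of the estimator, and include its randomization in $\mathbb P_\pm$.

For $i=1,2$, the pair $(T_+,E_i\times\mathbb R)$ belongs to $\mathcal C(\gamma,L)$. By Markov's inequality, both errors are below $4\epsilon$ with $\mathbb P_+$-probability at least $7/8$. By Proposition 2.2, the event
$$\Omega=\{\langle w,\hat x\rangle>\kappa^{K-1}/2\}$$
therefore has $\mathbb P_+(\Omega)\ge7/8$. Its mass under $\mathbb P_+\wedge\mathbb P_-$ is at least $1/4-1/8=1/8$.

Since $w\perp b$, we have $\ell_\pm\circ T_\pm=0$. Hence $(T_\pm,\ker\ell_\pm)\in\mathcal C(0,L)$, and the squared error for this pair is $\ell_\pm(\hat x,\hat z)^2/(1+\eta^2)$. On $\Omega$,
$$\ell_+(\hat x,\hat z)^2+\ell_-(\hat x,\hat z)^2\ge2\eta^2\langle w,\hat x\rangle^2\ge\eta^2\kappa^{2K-2}/2.$$
Integrating against $\mathbb P_+\wedge\mathbb P_-$ shows that one of the two mean-square errors is at least $\eta^2\kappa^{2K-2}/64$. The claim follows from (12). $\square$

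## C Supplementary Results for Section 4

### C.1 Proof of Theorem 4.1

Let $\delta=n^{-1/2}<\min\{\gamma,1-\gamma\}$ and $h=\delta/2$. Use the construction of Appendix A.2, with $K$ chosen as in Appendix A.3 (2) and $d=2m+2K$. Then $d=\mathcal O(\log n)$ and $t\ge c\,n^{-\theta/2}$.

**The sampled states.** Let $\nu$ be uniform on states $1,\dots,d$, whose features are the standard basis vectors of $\mathbb R^d$, and let $r(i)=b^\top\phi(i)$. In model $\pm$, state $i$ moves to the state $(i,y)$, where $y\in\{-1,1\}$ has mean $\pm h$. The latter state is absorbing, has reward zero, and has feature
$$\phi(i,y)=\frac1\gamma\Big(\frac{B_++B_-}2+y\,\frac{B_+-B_-}{2h}\Big)\phi(i).$$
By (9), its norm is at most $(L+1)/\gamma$. We have $\gamma\,\mathbb E[\phi(s')\mid s=i]=B_\pm\phi(i)$, so the projected Bellman operator is $x\mapsto A_\pm x+b$.

**The states reachable from $s_0$.** Add the states $s_0$ and $s_k^\pm$ for $1\le k<M$. Give them the features $\phi(s_0)=v$ and $\phi(s_k^\pm)=J_\pm W^k\zeta$, and the rewards $b^\top\phi(s)$. Let $s_k^\pm$ move to $s_{k+1}^\pm$, where $s_M^\pm=s_0$. In model $\pm$, let $s_0$ move to $s_1^\pm$.

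Write $s_0^\pm=s_0$. Since $W^M=I$, in model $\pm$ we have
$$V(s_k^\pm)=\sum_{j\ge0}\gamma^jb^\top J_\pm W^{k+j}\zeta=\phi(s_k^\pm)^\top x_\pm^*.$$
These features are unit vectors orthogonal to $E_\pm$, so Assumption 4.1 holds. In particular, $V(s_0)=\pm t$.

**Indistinguishability.** The data consist of $n$ independent signs with mean $\pm h$, together with independent uniform indices. As in Lemma 3.1 with $\tau=1$, the two data laws have common mass at least $1/4$. Every estimator therefore has mean-square error at least $t^2/8$ in one of the models. $\square$
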